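\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\mathrm{d}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The optimal semi-modular posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutting feedback protects a trusted module from a module that may be misspecified, at the cost of discarding information. Semi-modular posteriors compromise between the cut and full posteriors, but existing proposals fix the form of the compromise in advance. We determine the best compromise exactly. Consider all data-dependent distributions whose expected logarithmic score is at most $\eps$ below that of the cut posterior, however the suspect data were generated. Exactly one of them is most accurate when the model is correct. It is obtained from Bayes' rule by replacing the feedback term with the smallest solution of a monotone fixed point equation. This holds at every sample size and requires neither smoothness nor normality. The result yields a necessary and sufficient condition for admissibility of the cut posterior, and an asymptotic efficiency bound for regular models with $d$ shared parameters. As $\eps\to0$, the bound is of order $\sqrt\eps$ for $d=1$, of order $1/\log(1/\eps)$ for $d=2$, and has a positive limit for $d\ge3$. In the same Gaussian limit, no linear pool of the cut and full posteriors gains more than $O\{\eps\log^{d/2}(1/\eps)\}$, whatever its weight.
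\end{abstract}

\section{Introduction}

Bayesian models are often assembled from modules that describe different data sources and are not equally trusted. A misspecified module can then distort inference about parameters that it shares with a reliable one. The cut posterior prevents this by deleting the factor through which the suspect data inform the shared parameters (Liu et al., 2009; Lunn et al., 2009; Plummer, 2015; Jacob et al., 2017).

A complete cut is wasteful when the suspect module is adequate. Carmona and Nicholls (2020) therefore introduced semi-modular posteriors (SMPs), which let some feedback through. Their SMP tempers the suspect likelihood. Other SMPs smooth that likelihood or temper the feedback term (Nicholls et al., 2022), or pool the cut and full posteriors linearly (Chakraborty et al., 2023). Kock et al.\ (2026) give a recent extension to many modules. In each case a family is proposed first and tuned afterwards.

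Frazier and Nott (2023) put the underlying trade-off on a formal footing. Under local misspecification, they study a linear pool with a James--Stein weight and give conditions for its mean to improve asymptotically on that of the cut posterior. They note that nothing singles out one method of interpolation, and they leave the derivation of an efficiency bound open. These are two sides of one question. For a given degree of protection against misspecification, how much can be gained from the suspect module, and which posterior gains it?

We answer this question for the logarithmic score and a family of risk-averse versions of it. First, we find the unique optimal procedure among \emph{all} data-dependent distributions, in finite samples and in essentially any two-module system with independent data sources (Theorem~\ref{thm:main}). It is a new kind of SMP, in which the feedback term is replaced by an envelope. Second, we characterize the models in which the cut posterior is admissible (Theorem~\ref{thm:adm}). Third, we derive the asymptotic efficiency bound for regular models, and show that in the Gaussian limit linear pools attain a vanishing fraction of it as the protection is tightened (Theorems~\ref{thm:gauss}--\ref{thm:limit}).

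Our formulation is a restricted Bayes problem in the sense of Hodges and Lehmann (1952). They showed that such a problem is solved by a Bayes rule whose prior has been enlarged where the constraint binds, and we use their verification argument. Gr\"unwald and Dawid (2004) treat the related duality for scoring rules. The difficulty is to find the enlarged prior. Even for a normal mean under quadratic loss, the literature relies on approximations, bounds and numerical solutions (Berger, 1982; Bickel, 1984; Tan, 2015; Armstrong et al., 2024). Our main observation is that, when the posterior density itself is scored, the constraint is governed by an order-preserving operator. The enlarged prior is then its least supersolution above an obstacle. The links between superharmonic priors, recurrence and admissibility are due to Brown (1971), Stein (1981) and Eaton (1992). For Gaussian prediction under logarithmic loss, they are due to Komaki (2001), George et al.\ (2006) and Brown et al.\ (2008).

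Section 2 sets up the problem and Section 3 constructs the new posterior. Section 4 states the optimality and admissibility results. Section 5 treats Gaussian and regular models, and Section 6 discusses limitations. All proofs are in the appendix.

\section{Setup and the Cost of Feedback}

\subsection{Setup}

We use the two-module system of Plummer (2015). The trusted module has data $X$, likelihood $f_1(x\mid\theta_1)$ and a $\sigma$-finite prior $\pi(\dt\theta_1)$. The suspect module has data $Y$, likelihood $f_2(y\mid\theta_1,\theta_2)$ and prior $\pi(\dt\theta_2\mid\theta_1)$. All spaces are standard Borel, and $\theta=(\theta_1,\theta_2)$. With $m(x)=\int f_1(x\mid\theta_1)\pi(\dt\theta_1)$, the cut posterior is
\[
\pi_\cut(\dt\theta\mid x,y)=\pi_\cut(\dt\theta_1\mid x)\,\pi(\dt\theta_2\mid\theta_1,y),\qquad
\pi_\cut(\dt\theta_1\mid x)=\frac{f_1(x\mid\theta_1)}{m(x)}\pi(\dt\theta_1).
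\]
The factor that it omits is the \emph{feedback term}
\[
\ell(\theta_1)\propto\int f_2(y\mid\theta_1,\theta_2)\pi(\dt\theta_2\mid\theta_1),\qquad\text{normalized so that }\int\ell\,\dt\pi=1 .
\]
We usually suppress dependence on $y$. For a bounded positive function $k$ of $\theta_1$, put
\begin{equation}\label{eq:pik}
\bar k(x)=\int k(\theta_1)\pi_\cut(\dt\theta_1\mid x),\qquad
\pi_k(\dt\theta\mid x,y)=\frac{k(\theta_1)}{\bar k(x)}\,\pi_\cut(\dt\theta\mid x,y).
\end{equation}
A constant $k$ gives the cut posterior, and $k=\ell$ gives the full posterior $\pi_\full$. We write $\E_{\theta_1}$ for expectation over $X\sim f_1(\cdot\mid\theta_1)$.

\begin{assumption}\label{ass:basic}
(i) $0<m(x)<\infty$ for all $x$. (ii) The feedback term is strictly positive and $\pi$-integrable, and $M:=\sup\ell<\infty$. (iii) The function $a_\full(\theta_1):=\E_{\theta_1}\log\{\ell(\theta_1)/\bar\ell(X)\}$ is finite, and $\int\ell\max(a_\full,0)\,\dt\pi<\infty$.
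\end{assumption}

Part (iii) says that the full posterior improves on the cut posterior by a finite amount. Given (i) and (ii), it is automatic when $X$ takes finitely many values. In particular, Assumption~\ref{ass:basic} holds in the binomial--Poisson model for HPV prevalence and cancer incidence of Plummer (2015).

\subsection{Protection Against Misspecification}

We allow the second module to be wrong in any way that keeps the data sources independent. That is, $X\sim f_1(\cdot\mid\theta_1)$, and $Y$ is independent of $X$ with an \emph{arbitrary} distribution. This covers local and gross misspecification together.

The posterior risk of Frazier and Nott (2023) is linear in the reported distribution. For a convex loss it is never increased by collapsing that distribution to its mean, so it cannot be used to optimize over distributions. We use the logarithmic score, which is essentially the only smooth scoring rule that is both local and proper (Bernardo, 1979).

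A \emph{candidate} is any data-dependent probability distribution
\[
q(\dt\theta\mid x,y)=L(\theta,x,y)\,\pi_\cut(\dt\theta\mid x,y).
\]
It need not be a posterior, and it need not retain the conditional distribution of $\theta_2$. Mass that is singular to $\pi_\cut$ would earn nothing, so we exclude it. The \emph{advantage} of $q$ over the cut posterior is
\[
a_q(\theta)=\E_{\theta_1}U\{L(\theta,X,y)\},\qquad
U(r)=\begin{cases}\log r,&\alpha=0,\\ (1-r^{-\alpha})/\alpha,&\alpha>0.\end{cases}
\]
The case of main interest is $\alpha=0$, where $a_q$ is a difference of expected logarithmic scores. Positive $\alpha$ penalizes more heavily those data sets for which $q$ gives the truth too little density.

For $\eps\ge0$, we call $q$ \emph{$\eps$-safe} if, for every $y$, its advantage exists and satisfies $a_q(\theta)\ge-\eps$. Since $Y$ may have any distribution, including a point mass, this says that no misspecification can make $q$ worse than the cut posterior by more than $\eps$. Densities are defined only up to null sets, so we require the bound for $\Pi$-almost every $\theta$, where $\Pi(\dt\theta)=\pi(\dt\theta_1)\pi(\dt\theta_2\mid\theta_1,y)$. The posterior that we construct satisfies it at every $\theta$.

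When both modules are correct, $\theta$ has distribution $\ell\,\Pi$ given $Y=y$. The \emph{gain} of $q$ and the \emph{efficiency bound} are
\begin{equation}\label{eq:problem}
G(q)=\int\ell\,a_q\,\dt\Pi,\qquad \G(\eps)=\sup\{G(q):q\text{ is $\eps$-safe}\}.
\end{equation}
We solve \eqref{eq:problem} for each $y$, which also maximizes the gain averaged over $y$. The cut posterior is $0$-safe and has zero gain. For $\alpha=0$ and a proper prior, the average gain of the full posterior is the mutual information between $\theta_1$ and $Y$ given $X$. However, the full posterior need not be $\eps$-safe for any $\eps$.

\section{Semi-Modular Inference}

\subsection{Envelope semi-modular posteriors}

For bounded positive $k$, define
\[
Tk(\theta_1)=\begin{cases}\exp\{\E_{\theta_1}\log\bar k(X)\},&\alpha=0,\\ \{\E_{\theta_1}\bar k(X)^\alpha\}^{1/\alpha},&\alpha>0,\end{cases}
\qquad Rk(\theta_1)=\E_{\theta_1}\bar k(X).
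\]
Both operators involve only the trusted module. The linear operator $R$ is the transition kernel of the Markov chain of Eaton (1992). One step of this chain simulates $X$ from the current $\theta_1$ and then draws a new $\theta_1$ from the cut posterior. Let $\K$ be the class of bounded measurable $k>0$ with $Tk>0$ everywhere. Put
\[
g=\ell^{1/(1+\alpha)},\qquad\beta=U^{-1}(-\eps)\in(0,1].
\]
For the logarithmic score, $g=\ell$ and $\beta=e^{-\eps}$. We write $a_k$ for the advantage of $\pi_k$.

\begin{lemma}\label{lem:env}
Suppose that Assumption~\ref{ass:basic} holds.

\noindent(i) For $k\in\K$, $a_k=U(k/Tk)$. Hence $a_k(\theta_1)\ge-\eps$ if and only if $k(\theta_1)\ge\beta\,Tk(\theta_1)$.

\noindent(ii) The iteration $k^{(0)}=g$, $k^{(j+1)}=\max\{g,\beta\,Tk^{(j)}\}$ increases to a solution $k_\eps\in\K$ of
\begin{equation}\label{eq:fixed}
k=\max\{g,\ \beta\,Tk\}.
\end{equation}
It is the smallest $k\in\K$ that satisfies both $k\ge g$ and $k\ge\beta\,Tk$.
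\end{lemma}

We call $k_\eps$ the \emph{envelope} of the feedback term. The \emph{envelope SMP} (E-SMP) is $\pi^\eps:=\pi_{k_\eps}$, that is,
\begin{equation}\label{eq:esmp}
\pi^\eps(\dt\theta\mid x,y)\propto k_\eps(\theta_1)\,\pi_\cut(\dt\theta_1\mid x)\,\pi(\dt\theta_2\mid\theta_1,y).
\end{equation}

\begin{remark}
Take $\alpha=0$. Since $k_\eps\le M$, the envelope equals $\ell$ wherever $\ell\ge e^{-\eps}M$. Unlike tempering, it leaves the peak of the feedback term unchanged and raises only the lower values. Writing $k_\eps=\ell+(k_\eps-\ell)$ exhibits the E-SMP as a mixture of $\pi_\full$ and a second component, as with robust mixture priors (Schmidli et al., 2014). The second component is not the cut posterior: it has no mass where the suspect module fits best.
\end{remark}

\begin{remark}
As $\eps\to\infty$, $k_\eps\to g$ uniformly. The E-SMP therefore tends to the full posterior when $\alpha=0$, and to the SMP with tempered feedback $\ell^{1/(1+\alpha)}$ when $\alpha>0$. When $\alpha=1$, \eqref{eq:fixed} is the Bellman equation of an optimal stopping problem (Shiryaev, 1978). In that case
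\[
k_\eps(\theta_1)=\sup_\tau\E\big\{(1+\eps)^{-\tau}\ell(\theta_1^{(\tau)})^{1/2}\big\},
\]
where $\tau$ ranges over finite stopping times of Eaton's chain $(\theta_1^{(j)})$ started at $\theta_1$.
\end{remark}

\subsection{Example: A Missing Covariate}

Let $\theta_1$ be a categorical covariate with a proper prior. The first module reveals it with probability $p<1$ and otherwise reports it as missing. For $\alpha=0$ we have $Tk=k^p(\int k\,\dt\pi)^{1-p}$. For $\eps>0$, equation \eqref{eq:fixed} then gives
\[
k_\eps=\max(\ell,c),\qquad\text{where } c=e^{-\eps/(1-p)}\int\max(\ell,c)\,\dt\pi .
\]
The right side is a contraction in $c$, so $c$ is unique. The E-SMP imputes the covariate by Bayes' rule after placing a floor under the feedback term. This is in general neither a linear pool nor a tempered posterior.

\section{Optimality and Admissibility}

\subsection{The exact efficiency bound}

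\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:basic} holds, and let $\alpha\ge0$ and $\eps\ge0$.

\noindent(i) The advantage of $\pi^\eps$ is at least $-\eps$ at every $\theta$, with equality wherever $k_\eps>g$.

\noindent(ii) $G(\pi^\eps)=\G(\eps)$, and every $\eps$-safe candidate with this gain equals $\pi^\eps$ for almost every $x$. When $\alpha=0$, every $\eps$-safe $q$ satisfies
\begin{equation}\label{eq:pyth}
G(q)\le G(\pi^\eps)-\E\big[\KL\{\pi^\eps(\cdot\mid X,y)\,\|\,q(\cdot\mid X,y)\}\mid Y=y\big],
\end{equation}
where the expectation is under the assumed model.

\noindent(iii) For $\eps>0$,
\begin{equation}\label{eq:dual}
\G(\eps)+\eps=\min\Big\{\int k^{1+\alpha}(a_k+\eps)\,\dt\pi:\ k\in\K,\ k\ge g,\ \int k^{1+\alpha}\dt\pi<\infty\Big\},
\end{equation}
and $k_\eps$ attains the minimum. As $\eps\downarrow0$, $k_\eps\uparrow k_0$ and $\G(\eps)\downarrow\G(0)$.
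\end{theorem}

\begin{remark}
The semi-modular form of \eqref{eq:esmp} is a conclusion of the theorem. Competitors may alter the conditional distribution of $\theta_2$, and may choose any tuning parameters from the data. By \eqref{eq:pyth}, each $\eps$-safe competitor falls short of the bound by at least its expected divergence from the E-SMP. Uniqueness also shows that $\pi^\eps$ is admissible, because a candidate that dominated it would be $\eps$-safe with a larger gain.
\end{remark}

\begin{remark}\label{rem:compute}
Safety does not require solving \eqref{eq:fixed} exactly. Start the iteration of Lemma~\ref{lem:env} from the constant $\sup g$, which corresponds to the cut posterior. The iterates then decrease, so each satisfies $k\ge\beta\,Tk$ and gives an $\eps$-safe SMP. For $\eps>0$ they converge to the optimum, since the proof of Theorem~\ref{thm:main} applies to every bounded solution of \eqref{eq:fixed}.

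A simpler choice, for $\alpha\le1$ and $\eps>0$, is $k=\sum_{j\ge0}\beta^jR^j\ell$. It is safe because $\beta\,Tk\le\beta Rk\le k$. For $\theta_1$, it amounts to ordinary Bayesian inference in a model where the second module receives a copy of $\theta_1$ that has been moved by a geometric number of steps of Eaton's chain.
\end{remark}

\subsection{Admissibility of the cut posterior}

We call the cut posterior \emph{admissible} if no candidate has $a_q\ge0$ almost everywhere and $a_q>0$ on a set of positive $\Pi$-measure. Because $\ell>0$, this is equivalent to $\G(0)=0$. We call Eaton's chain \emph{recurrent} if, for every $B$ with $\pi(B)>0$, it visits $B$ with probability one from $\pi$-almost every starting point.

\begin{theorem}\label{thm:adm}
Suppose that Assumption~\ref{ass:basic} holds and that $f_1>0$.

\noindent(i) The cut posterior is admissible if and only if every $k\in\K$ with $Tk\le k$ is constant $\pi$-almost everywhere. Otherwise it is dominated by the admissible posterior $\pi^0$, which has the largest gain of all dominating candidates.

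\noindent(ii) If the cut posterior is admissible, then Eaton's chain is recurrent. For $\alpha>0$, the converse also holds.

\noindent(iii) If $\pi$ is a probability measure, then $\G(\eps)\le(M-1)\eps$, and the cut posterior is admissible.
\end{theorem}

Whether the cut posterior can be improved at no cost thus depends only on the trusted module. Eaton (1992) showed that recurrence is sufficient for admissibility in a class of bounded decision problems. For the present scores with $\alpha>0$, it is necessary and sufficient.

\section{Gaussian and Regular Models}

Throughout this section $\alpha=0$ and $\theta_1\in\mathbb{R}^d$.

\subsection{Biased mean}\label{sec:gauss}

Let $X\sim N(\theta_1,I_d)$ with a flat prior, and let the second module assert that $Y\sim N(\theta_1,A^{-1})$, where $A$ is positive definite. This is a known-variance version of the biased mean example in Liu et al.\ (2009) and Frazier and Nott (2023). Write $\G_A$ for its efficiency bound. The envelope is a function of $\theta_1-y$. Hence $\G_A(\eps)$ is also the frequentist improvement in expected score, at every $\theta_1$, when the second module is correct. The full posterior gains $\frac12\log\det(I+A)$, but its advantage is unbounded below.

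\begin{theorem}\label{thm:gauss}
(i) If $d=1$, then $\G_A(\eps)\sim2\sqrt{A\eps/\pi}$ as $\eps\downarrow0$.

\noindent(ii) If $d=2$, then $\G_A(\eps)\sim4\sqrt{\det A}\,/\log(1/\eps)$ as $\eps\downarrow0$.

\noindent(iii) If $d\ge3$, then $\G_A(0)>0$.

\noindent(iv) If $A=\lambda I_d$ and $d\ge5$, then, for a constant $C_\lambda$ that does not depend on $d$,
\[
\G_A(0)\ \ge\ \frac d2\log(1+\lambda)-C_\lambda\Big\{1-\frac{\lambda^2}{(1+2\lambda)^2}\Big\}^{d/4}.
\]
\end{theorem}

Even for a scalar parameter, a small worst-case loss $\eps$ buys a much larger gain, of order $\sqrt\eps$. In the setting of (iv), the E-SMP is never worse than the cut posterior, yet it retains all but an exponentially small part of the gain of the full posterior. Linear pools behave differently.

\begin{theorem}\label{thm:pool}
Let $q=(1-\omega)\pi_\cut+\omega\pi_\full$, where $\omega=\omega(x,y)\in[0,1]$ is any measurable weight.

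\noindent(i) If $q$ is $\eps$-safe and $0<\eps\le1/2$, then $G(q)\le C_A\,\eps\log^{d/2}(1/\eps)$, where $C_A$ depends only on $A$. If $q$ is $0$-safe, then $G(q)=0$.

\noindent(ii) Suppose that $\omega$ is a function of $x-y$ and is not almost everywhere zero. Then there is a bias $b$ such that, when $Y\sim N(\theta_1+b,A^{-1})$, the expected logarithmic score of $q$ is strictly below that of the cut posterior.
\end{theorem}

\begin{remark}
Part (ii) uses only the mean shifts that arise under local misspecification, and it covers the shrinkage weight of Frazier and Nott (2023). It does not conflict with improvements in the quadratic risk of the pooled \emph{mean}. It shows that the pooled \emph{distribution} enjoys no Stein effect under the logarithmic score, in any dimension.
\end{remark}

\subsection{An asymptotic efficiency bound}

Consider now a sequence of regular two-module systems with sample size $n$ and observed suspect data $y_n$. Let $\G_n$ be the efficiency bound of the $n$th system. The matrix $A$ is now the information about $\theta_1$ in the second module, after eliminating $\theta_2$, relative to that in the first. In the notation of Frazier and Nott (2023), it is $\mathcal I_{p(11)}^{-1/2}(\mathcal I_{11.2}-\mathcal I_{p(11)})\mathcal I_{p(11)}^{-1/2}$.

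\begin{theorem}\label{thm:limit}
Under the regularity conditions in Appendix~\ref{app:reg}, $\G_n(\eps)\to\G_A(\eps)$ for every $\eps>0$. Among sequences of $\eps_n$-safe candidates with $\eps_n\to0$, the largest possible limiting gain is $\G_A(0)$, and a sequence of E-SMPs attains it. This gain is positive if and only if $d\ge3$.
\end{theorem}

With a proper prior and $d\ge3$, the cut posterior is therefore admissible at every sample size but inadmissible in the limit. There is no contradiction, because the constant $M$ in Theorem~\ref{thm:adm}(iii) grows like $n^{d/2}$. Only the value of the gain is asymptotic here. The safety of the E-SMP is exact for every $n$.

\section{Discussion}

Once accuracy is measured by the logarithmic score, the form of a semi-modular posterior need not be chosen. The user states the largest acceptable loss relative to cutting, and this determines a unique optimal posterior. The tolerance $\eps$ has the same meaning in every model and every parametrization.

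The results have limits. They concern scores of the posterior density, and make no claim about quadratic risk or the coverage of credible sets. They assume independent data sources, whereas Frazier and Nott (2023) allow more general factorizations of the likelihood. Optimality refers to arbitrary misspecification of the second module, and more may be gained if the misspecification is known to be restricted. Theorem~\ref{thm:limit}, unlike Theorems~\ref{thm:main} and~\ref{thm:adm}, requires the second module to be informative about all of $\theta_1$. Finally, we have not studied the numerical approximation of $T$ in large models.

\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T.~B., P.~Kline, and L.~Sun (2024). Adapting to misspecification. arXiv:2305.14265.

Berger, J.~O. (1982). Selecting a minimax estimator of a multivariate normal mean. \emph{Ann. Statist.} 10, 81--92.

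Bernardo, J.~M. (1979). Expected information as expected utility. \emph{Ann. Statist.} 7, 686--690.

Bickel, P.~J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Ann. Statist.} 12, 864--879.

Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

Brown, L.~D., E.~I. George, and X.~Xu (2008). Admissible predictive density estimation. \emph{Ann. Statist.} 36, 1156--1170.

Carmona, C. and G.~Nicholls (2020). Semi-modular inference: enhanced learning in multi-modular models by tempering the influence of components. \emph{AISTATS}, 4226--4235.

Chakraborty, A., D.~J. Nott, C.~Drovandi, D.~T. Frazier, and S.~A. Sisson (2023). Modularized Bayesian analyses and cutting feedback in likelihood-free inference. \emph{Statist. Comput.} 33.

Eaton, M.~L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. \emph{Ann. Statist.} 20, 1147--1179.

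Frazier, D.~T. and D.~J. Nott (2023). Posterior risk of modular and semi-modular Bayesian inference. arXiv:2301.10911.

George, E.~I., F.~Liang, and X.~Xu (2006). Improved minimax predictive densities under Kullback--Leibler loss. \emph{Ann. Statist.} 34, 78--91.

Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1061--1083.

Gr\"unwald, P.~D. and A.~P. Dawid (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Ann. Statist.} 32, 1367--1433.

Hodges, J.~L. and E.~L. Lehmann (1952). The use of previous experience in reaching statistical decisions. \emph{Ann. Math. Statist.} 23, 396--407.

Jacob, P.~E., L.~M. Murray, C.~C. Holmes, and C.~P. Robert (2017). Better together? Statistical learning in models made of modules. arXiv:1708.08719.

Kock, L., D.~T. Frazier, M.~S. Smith, and D.~J. Nott (2026). Bayesian modular inference for copula models with potentially misspecified marginals. arXiv:2603.11457.

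Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. \emph{Biometrika} 88, 859--864.

Liu, F., M.~Bayarri, and J.~Berger (2009). Modularization in Bayesian analysis, with emphasis on analysis of computer models. \emph{Bayesian Anal.} 4, 119--150.

Lunn, D., N.~Best, D.~Spiegelhalter, G.~Graham, and B.~Neuenschwander (2009). Combining MCMC with `sequential' PKPD modelling. \emph{J. Pharmacokinet. Pharmacodyn.} 36, 19--38.

Nicholls, G.~K., J.~E. Lee, C.-H. Wu, and C.~U. Carmona (2022). Valid belief updates for prequentially additive loss functions arising in semi-modular inference. arXiv:2201.09706.

Plummer, M. (2015). Cuts in Bayesian graphical models. \emph{Statist. Comput.} 25, 37--43.

Schmidli, H., S.~Gsteiger, S.~Roychoudhury, A.~O'Hagan, D.~Spiegelhalter, and B.~Neuenschwander (2014). Robust meta-analytic-predictive priors in clinical trials with historical control information. \emph{Biometrics} 70, 1023--1032.

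Shiryaev, A.~N. (1978). \emph{Optimal Stopping Rules}. Springer.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. \emph{Bernoulli} 21, 574--603.

}

\appendix
\section{Supplementary Material}

\subsection{Regularity Conditions}\label{app:reg}

These conditions are used only in Theorem~\ref{thm:limit}. Let $\theta_1$ range over an open subset of $\mathbb{R}^d$, with prior density $\pi(\theta_1)$, and let every system in the sequence satisfy Assumption~\ref{ass:basic}. Take centres $\theta_{1,n}\to\theta_{1,0}$ in this set and a positive definite matrix $\mathcal I$, and put $t=\sqrt n\,\mathcal I^{1/2}(\theta_1-\theta_{1,n})$.

Multiplying the prior by a constant and dividing $\ell$ by the same constant changes no posterior and no gain. We may therefore give $t$ the prior density $p_n(t)=\pi(\theta_1)/\pi(\theta_{1,0})$ and normalize the feedback term $\ell_n$ by $\int\ell_np_n\,\dt t=1$. Both functions are set to zero outside the parameter space.

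\begin{assumption}\label{ass:reg}
(i) The prior density is bounded, and it is continuous and positive at $\theta_{1,0}$.

\noindent(ii) $\ell_n$ converges pointwise to the $N(0,A^{-1})$ density, with $A$ positive definite, and $\ell_n(t)\le C(1+|t|)^{-d-1}$ for all $n$ and $t$.

\noindent(iii) For each fixed true value $t$, there are statistics $\Delta_n\Rightarrow N(t,I_d)$ such that the total variation distance between $\pi_\cut(\dt t'\mid X)$ and $N(\Delta_n,I_d)$ tends to zero in probability.

\noindent(iv) $\sup_{n,t}\E_t\int|t'-t|^{d+1}\pi_\cut(\dt t'\mid X)<\infty$.
\end{assumption}

Parts (ii) and (iii) are Bernstein--von Mises statements for the two modules, the first with a tail bound. Part (iv) says that the cut posterior contracts at rate $n^{-1/2}$ uniformly.

\subsection{Preliminary Results}

The operator $T$ preserves order, is positively homogeneous and fixes constants. Jensen's inequality and Fubini's theorem give
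\begin{equation}\label{eq:jensen}
(Tk)^{1+\alpha}\le\E_{\theta_1}\bar k(X)^{1+\alpha}\le R(k^{1+\alpha}),\qquad\int Rk\,\dt\pi=\int\bar k\,m\,\dt x=\int k\,\dt\pi .
\end{equation}
If $g\le k_j\le C$ and $k_j\to k$ pointwise, then $\bar k_j\to\bar k$ and $Tk_j\to Tk$ pointwise, by dominated convergence. For $\alpha=0$ the dominating function is $|\log\bar\ell|+|\log C|$, which is integrable by Assumption~\ref{ass:basic}(iii). We refer to this property as continuity of $T$.

Define the measure
\[
\Lambda(\dt\theta,\dt x)=\Pi(\dt\theta)f_1(x\mid\theta_1)\,\dt x=m(x)\,\dt x\;\pi_\cut(\dt\theta\mid x,y).
\]
Let $B(r,s)=U(s)+U'(s)(r-s)-U(r)\in[0,\infty]$. By strict concavity of $U$, it vanishes only when $r=s$. For a candidate $q=L\pi_\cut$, put
\[
D_k(q)=\int k^{1+\alpha}B(L,k/\bar k)\,\dt\Lambda .
\]
When $\alpha=0$, integrating first over $\theta$ gives
\begin{equation}\label{eq:DKL}
D_k(q)=\int\KL(\pi_k\|q)\,\bar k\,m\,\dt x .
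\end{equation}

\begin{lemma}\label{lem:bayes}
Let $k\in\K$ and $\int k^{1+\alpha}\dt\pi<\infty$. Then $\int k^{1+\alpha}a_k\,\dt\pi$ is well defined in $(-\infty,\infty]$. If it is finite, every candidate whose advantage exists almost everywhere satisfies
\[
\int k^{1+\alpha}a_q\,\dt\Pi=\int k^{1+\alpha}a_k\,\dt\pi-D_k(q).
\]
\end{lemma}

For the next lemma, let $\alpha=0$ and $w(t)=(K+|t|)^{-d-1}$ with $K\ge1$. Write $a^n_h$ for the advantage of $\pi_h$ in the $n$th system, and $a_h$ for its advantage in the Gaussian system of Section~\ref{sec:gauss}.

\begin{lemma}\label{lem:conv}
Suppose that Assumption~\ref{ass:reg} holds, and fix $\eps>0$.

\noindent(i) For $K$ large enough, $w\ge e^{-\eps}\,Tw$ in the Gaussian system and in every system of the sequence.

\noindent(ii) If $cw\le h_n\le Cw$ for constants $0<c<C$, and $h_n\to h$ pointwise, then the functions $a^n_{h_n}$ are uniformly bounded and converge pointwise to $a_h$.
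\end{lemma}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
For $\alpha=0$, $a_k=\log k-\E_{\theta_1}\log\bar k=\log(k/Tk)$. For $\alpha>0$, $a_k=(1-k^{-\alpha}\E_{\theta_1}\bar k^\alpha)/\alpha=U(k/Tk)$. Since $U$ is strictly increasing, (i) follows.

By Assumption~\ref{ass:basic}, $g\in\K$. The map $k\mapsto\max\{g,\beta\,Tk\}$ preserves order, and $k^{(1)}\ge k^{(0)}$. The iterates therefore increase, and they are bounded by $\sup g$. By continuity of $T$, their limit solves \eqref{eq:fixed}. If $k\ge g$ and $k\ge\beta\,Tk$, induction gives $k\ge k^{(j)}$ for every $j$, so $k\ge k_\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k$ be any bounded solution of \eqref{eq:fixed}. By Lemma~\ref{lem:env}, $a_k\ge-\eps$ everywhere. Where $k>g$ we have $k=\beta\,Tk$, so $a_k=-\eps$. This proves (i). It also shows that
\begin{equation}\label{eq:slack}
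k^{1+\alpha}(a_k+\eps)=\ell\,(a_k+\eps)\quad\text{everywhere}.
\end{equation}
Where $k=g$, we have $a_k=U(g/Tk)\le U(g/Tg)=a_g$. Hence
\begin{equation}\label{eq:dom}
-\eps\le a_k\le\max(a_g,0).
\end{equation}
The upper bound is $\ell\pi$-integrable. This follows from Assumption~\ref{ass:basic}(iii) if $\alpha=0$, and from $U\le1/\alpha$ otherwise.

\medskip\noindent\textbf{Case $\eps>0$.} Put $\gamma=\beta^{1+\alpha}<1$. By \eqref{eq:fixed} and \eqref{eq:jensen}, $k^{1+\alpha}\le\ell+\gamma R(k^{1+\alpha})$. Iterating and using the boundedness of $k$ gives $k^{1+\alpha}\le\sum_{j\ge0}\gamma^jR^j\ell$. Thus $\int k^{1+\alpha}\dt\pi\le1/(1-\gamma)$. By \eqref{eq:slack} and \eqref{eq:dom}, $\int k^{1+\alpha}a_k\,\dt\pi$ is finite, so Lemma~\ref{lem:bayes} applies.

Let $q$ be $\eps$-safe. Since $a_q+\eps\ge0$ and $\ell\le k^{1+\alpha}$,
\begin{equation}\label{eq:chain}
G(q)+\eps\le\int k^{1+\alpha}(a_q+\eps)\,\dt\Pi=\int k^{1+\alpha}(a_k+\eps)\,\dt\pi-D_k(q).
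\end{equation}
By \eqref{eq:slack}, the last integral equals $G(\pi_k)+\eps$. Therefore
\begin{equation}\label{eq:gap}
G(q)+D_k(q)\le G(\pi_k).
\end{equation}
As $\pi_k$ is itself $\eps$-safe, it is optimal. Any other optimal $q$ has $D_k(q)=0$, so $L=k/\bar k$ holds $\Lambda$-almost everywhere. For $\alpha=0$, \eqref{eq:pyth} follows from \eqref{eq:gap} and \eqref{eq:DKL}, because $\bar k\ge\bar\ell$ and $\bar\ell m$ is the density of $X$ given $Y=y$ under the assumed model.

Inequality \eqref{eq:chain} holds for every $k$ allowed in \eqref{eq:dual} whose objective is finite. Every value of the objective is therefore at least $\G(\eps)+\eps$, and $k_\eps$ gives equality by \eqref{eq:slack}. This proves \eqref{eq:dual}.

\medskip\noindent\textbf{Case $\eps=0$.} By the minimality in Lemma~\ref{lem:env}, $k_\eps$ increases as $\eps\downarrow0$ and is at most $k_0$. By continuity of $T$, its limit solves \eqref{eq:fixed} with $\beta=1$, so the limit is $k_0$. Hence $k_\eps/\bar k_\eps\to k_0/\bar k_0$ and $a_{k_\eps}\to a_{k_0}$ pointwise. By \eqref{eq:dom} and dominated convergence, $G(\pi^\eps)\to G(\pi^0)$.

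A $0$-safe $q$ satisfies \eqref{eq:gap} with $k=k_\eps$ for every $\eps>0$. Fatou's lemma gives \eqref{eq:gap} with $k=k_0$. Part (ii) follows as before, and $\G(\eps)=G(\pi^\eps)\to G(\pi^0)=\G(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adm}]
(i) If every $k\in\K$ with $Tk\le k$ is almost everywhere constant, this is true of $k_0$. Then $\pi^0=\pi_\cut$, and $\G(0)=0$ by Theorem~\ref{thm:main}.

Conversely, let $k\in\K$ satisfy $Tk\le k$ without being almost everywhere constant, and put $v=\sqrt k\in\K$. Because $f_1>0$, each $\pi_\cut(\dt\theta_1\mid x)$ is equivalent to $\pi$. Jensen's inequality is therefore strict: $\bar v(x)<\bar k(x)^{1/2}$ for every $x$. Write $\|\cdot\|_\alpha$ for the power mean of order $\alpha$ under $\E_{\theta_1}$. Then
\[
Tv=\|\bar v\|_\alpha<\|\bar k\|_{\alpha/2}^{1/2}\le(Tk)^{1/2}\le v .
\]
So $a_v>0$ everywhere, and the cut posterior is inadmissible. The claims about $\pi^0$ follow from Theorem~\ref{thm:main}.

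(ii) Suppose that the chain is not recurrent. For some $B$ with $\pi(B)>0$, the probability $u(\theta_1)$ of visiting $B$ at some time $j\ge0$ is less than one on a set of positive measure. Since $u=1$ on $B$, the function $h=(1+u)/2$ is not almost everywhere constant, and $Rh\le h$. Put $k=h^{1/\max(\alpha,1)}$. If $\alpha\le1$, then $Tk\le Rh\le k$. If $\alpha>1$, then $(Tk)^\alpha\le Rh\le k^\alpha$. By (i), the cut posterior is inadmissible.

Now let $\alpha>0$, let the chain be recurrent, and let $k\in\K$ satisfy $Tk\le k$. Put $h=k^{\min(\alpha,1)}$. Jensen's inequality gives $Rh\le(Tk)^{\min(\alpha,1)}\le h$, so $h$ evaluated along the chain is a bounded supermartingale. Take any $c$ below the essential supremum of $h$, and stop the chain on entering $\{h>c\}$. Optional stopping gives $h\ge c$ almost everywhere. Hence $h$ is almost everywhere constant, and (i) applies.

(iii) In \eqref{eq:dual}, take the constant $k=M^{1/(1+\alpha)}$, for which $a_k=0$. Then let $\eps\downarrow0$.
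\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Take $y=0$ and write $\theta$ for $\theta_1$. Then $\ell$ and $\bar\ell$ are the $N(0,A^{-1})$ and $N(0,I+A^{-1})$ densities, and $M=(2\pi)^{-d/2}\sqrt{\det A}$. Assumption~\ref{ass:basic} holds because $a_\full$ is a quadratic function.

\medskip\noindent\textbf{Parts (i) and (ii).} Let $\mathcal E(v)=\int(2|\nabla v|^2+\eps v^2)$. For integrable $k\in\K$, Fubini's theorem gives $\int ka_k\,\dt\theta=\int\bar k\,\KL(\pi_k\|\pi_\cut)\,\dt x$. We bound the last integrand in both directions.

The inequality of Gross (1975) states that $\E(v^2\log v^2)-\E v^2\log\E v^2\le2\E|\nabla v|^2$ under $N(x,I)$, for Lipschitz $v$. With $k=v^2$, its left side is $\bar k\,\KL(\pi_k\|\pi_\cut)$. In the other direction, a distribution with mean $x+b$ has divergence at least $|b|^2/2$ from $N(x,I)$, and the mean of $\pi_k$ is $x+\nabla\bar k/\bar k$. Integrating both bounds over $x$ gives
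\begin{equation}\label{eq:sandwich}
\mathcal E(\bar k^{1/2})\le\int k(a_k+\eps)\,\dt\theta\le\mathcal E(k^{1/2}),
\end{equation}
where the upper bound assumes that $k^{1/2}$ is Lipschitz.

Let $c(\eps)$ be the minimum of $\mathcal E(v)$ over $v\in H^1(\mathbb{R}^d)$ with $v\ge1$ on the unit ball. The minimizer $V$ equals one on the ball and solves $\Delta V=\kappa^2V$ outside it, where $\kappa=\sqrt{\eps/2}$. For $|\theta|\ge1$, and with $K_0,K_1$ the modified Bessel functions,
\begin{align*}
d=1:&\quad V=e^{-\kappa(|\theta|-1)},&&c(\eps)=2\eps+4\kappa\sim2\sqrt{2\eps},\\
d=2:&\quad V=\frac{K_0(\kappa|\theta|)}{K_0(\kappa)},&&c(\eps)=\pi\eps+4\pi\frac{\kappa K_1(\kappa)}{K_0(\kappa)}\sim\frac{8\pi}{\log(1/\eps)} .
\end{align*}
Put $\kappa'=\kappa$ if $d=1$, and $\kappa'=\kappa K_1(\kappa)/K_0(\kappa)$ if $d=2$. In both cases $\kappa'\to0$. Since $K_0$ is log-convex, $V\ge\exp\{-\kappa'(|\theta|-1)_+\}\ge\exp(-\kappa'|\theta|^2)$. So $MV^2\ge\ell$ for small $\eps$, and \eqref{eq:dual} and \eqref{eq:sandwich} give
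\[
\G_A(\eps)+\eps\le Mc(\eps).
\]

In particular $\G_A(0)=0$, so $k_0$ is almost everywhere constant by Theorem~\ref{thm:adm}. The constant is $M$, because $\ell\le k_0\le M$ and $\ell$ is continuous. By Theorem~\ref{thm:main}(iii) and Dini's theorem, $\bar k_\eps\uparrow M$ uniformly on the unit ball. The lower bound in \eqref{eq:sandwich} now gives
\[
\G_A(\eps)+\eps\ge\mathcal E(\bar k_\eps^{1/2})\ge c(\eps)\inf_{|x|\le1}\bar k_\eps(x)=\{M-o(1)\}c(\eps).
\]
Since $\eps=o\{c(\eps)\}$, we obtain $\G_A(\eps)\sim Mc(\eps)$, which proves (i) and (ii).

\medskip\noindent\textbf{Part (iii).} Eaton's chain is a random walk with $N(0,2I_d)$ steps. It is transient for $d\ge3$, so Theorem~\ref{thm:adm}(ii) applies.

\medskip\noindent\textbf{Part (iv).} Let $\phi_s$ be the $N(0,sI_d)$ density. The function $k=\sum_{j\ge0}R^j\ell=\sum_{j\ge0}\phi_{2j+1/\lambda}$ is bounded and satisfies $k\ge\ell$ and $Tk\le Rk\le k$. So $\pi_k$ is $0$-safe. With $s=1+1/\lambda$, we have $\bar\ell=\phi_s$ and $\bar k=\sum_j\phi_{s+2j}$. Using in turn $k\ge\ell$, Jensen's inequality and subadditivity of the square root,
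\[
G(\pi_\full)-G(\pi_k)\le\int\bar\ell\log\frac{\bar k}{\bar\ell}\le2\log\int(\bar k\bar\ell)^{1/2}\le2\log\sum_{j\ge0}\int(\phi_s\phi_{s+2j})^{1/2}\le2\sum_{j\ge1}\rho_j^{\,d},
\]
where $\rho_j=\{1-j^2/(s+j)^2\}^{1/4}$. The $\rho_j$ decrease and are $O(j^{-1/4})$, so the last sum is at most $\rho_1^{\,d-5}\sum_j\rho_j^5<\infty$. Finally, $\rho_1^4=1-\lambda^2/(1+2\lambda)^2$, and $G(\pi_\full)=\int\ell\log\ell-\int\bar\ell\log\bar\ell=\frac d2\log(1+\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Translate so that $y=0$, and let $\phi$ be the $N(0,I_d)$ density. Below, $c$ and $C$ are positive constants that depend only on $A$ and may change from line to line. The pool has $L=1-\omega+\omega r$, where $r=\ell(\theta)/\bar\ell(x)$. With $A'=A(I+A)^{-1}$,
\[
\log r=\tfrac12\log\det(I+A)-\tfrac12\theta^\top A\theta+\tfrac12x^\top A'x\le C-c|\theta|^2+C|x-\theta|^2,
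\]
because $A-A'$ is positive definite. On $\{r>1\}$ it follows that $|\theta|^2+|x|^2\le C(1+|x-\theta|^2)$. Since $L\le\max(1,r)$,
\begin{equation}\label{eq:pospart}
\phi(x-\theta)\,(\log L)_+\le\phi(x-\theta)\,(\log r)_+\le Ce^{-c(|\theta|^2+|x|^2)}.
\end{equation}
Fubini's theorem therefore applies to $\phi(x-\theta)\log L$, and $a_q(\theta)\le Ce^{-c|\theta|^2}$.

(i) Let $S$ be the ball of radius $N\ge1$ about the origin. We split the integral $\int_Sa_q\,\dt\theta=\int\!\int_S\phi(x-\theta)\log L\,\dt\theta\,\dt x$ at $|x|=N/2$. For $|x|\le N/2$, the inequality $\log L\le L-1$ bounds the inner integral by
\[
q(S\mid x)-\pi_\cut(S\mid x)\le\pi_\cut(S^c\mid x)\le Ce^{-cN^2}.
\]
For $|x|>N/2$ we use \eqref{eq:pospart}. Together these give $\int_Sa_q\,\dt\theta\le Ce^{-cN^2}$. As $a_q+\eps\ge0$,
\[
G(q)\le M\int_S(a_q+\eps)\,\dt\theta+\int_{S^c}\ell\,a_q\,\dt\theta\le C(\eps N^d+e^{-cN^2}).
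\]
Take $N^2=\max\{1,c^{-1}\log(1/\eps)\}$ if $\eps>0$, and let $N\to\infty$ if $\eps=0$.

(ii) The advantage at a general $y$ is now $a_q(\theta-y)$. Under bias $b$, its expectation is $(a_q*\ell)(-b)$. By \eqref{eq:pospart} and Fubini's theorem,
\[
\int(a_q*\ell)(-b)\,\dt b=\int a_q\,\dt\theta=-\int\KL\{\pi_\cut(\cdot\mid x)\,\|\,q(\cdot\mid x)\}\,\dt x .
\]
The divergence is positive wherever $\omega>0$. So the left side is negative, and so is its integrand for some $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix $\eps>0$, choose $w$ as in Lemma~\ref{lem:conv}(i), and let $\ell$ be the $N(0,A^{-1})$ density. In the Gaussian system, define
\[
F(u)=\sup\Big\{\int u\,(a_q+\eps)\,\dt t:\ q\text{ is $\eps$-safe}\Big\}.
\]
Then $F$ is monotone in $u$, and $F(\ell)=\G_A(\eps)+\eps$. Fix $\delta>0$. The advantages of $\pi_w$ and $\pi_{\ell+\delta w}$ are bounded, by Lemma~\ref{lem:conv}(ii). After normalization, Theorem~\ref{thm:main} therefore applies with $w$ or $\ell+\delta w$ as the feedback term. In particular, $F(w)<\infty$.

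Let $h$ be the envelope of $\ell+\delta w$. By minimality, $\delta w\le h\le Cw$. By Theorem~\ref{thm:main} and \eqref{eq:slack},
\begin{equation}\label{eq:perturb}
\begin{split}
F(\ell)\le F(\ell+\delta w)&=\int h(a_h+\eps)=\int(\ell+\delta w)(a_h+\eps)\\
&\le\int\ell\,(a_h+\eps)+\delta F(w)\le F(\ell)+\delta F(w).
\end{split}
\end{equation}

\noindent\textbf{Upper bound.} Put $h_n=\max(h,\ell_n)$. Then $\delta w\le h_n\le Cw$ and $h_n\to h$. Also $p_n$ is uniformly bounded and tends to one. By \eqref{eq:dual}, Lemma~\ref{lem:conv}(ii), dominated convergence and \eqref{eq:perturb},
\[
\G_n(\eps)+\eps\le\int h_n(a^n_{h_n}+\eps)p_n\longrightarrow\int h(a_h+\eps)\le F(\ell)+\delta F(w).
\]

\noindent\textbf{Lower bound.} Let $k_n$ be the envelope of $\ell_n$ in the $n$th system. By minimality, $\ell_n\le k_n\le Cw$ uniformly in $n$. Theorem~\ref{thm:main}(iii), Lemma~\ref{lem:bayes} with $q=\pi_h$, and Lemma~\ref{lem:conv}(ii) give
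\[
\G_n(\eps)+\eps=\int k_n(a^n_{k_n}+\eps)p_n\ge\int k_n(a^n_h+\eps)p_n=\int k_n(a_h+\eps)p_n+o(1).
\]
Since $a_h+\eps\ge0$, the last integral is at least $\int\ell_n(a_h+\eps)p_n$. This tends to $\int\ell\,(a_h+\eps)$, which is at least $F(\ell)-\delta F(w)$ by \eqref{eq:perturb}.

Letting $\delta\downarrow0$ proves that $\G_n(\eps)\to\G_A(\eps)$. If $\eps_n\to0$, then $\limsup_n\G_n(\eps_n)\le\G_A(\eps)$ for every $\eps>0$, and $\G_A(\eps)\downarrow\G_A(0)$. A diagonal argument gives a sequence $\eps_n\to0$ with $\G_n(\eps_n)\to\G_A(0)$, and the E-SMPs attain $\G_n(\eps_n)$. The last claim follows from Theorem~\ref{thm:gauss}.
\end{proof}

\subsection{Proofs of Preliminary Results}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
By \eqref{eq:jensen}, $\int\bar k^{1+\alpha}m\,\dt x\le\int k^{1+\alpha}\dt\pi<\infty$. Put $L_k=k/\bar k$. The negative part of $k^{1+\alpha}U(L_k)$ is at most $\bar k$ if $\alpha=0$, and at most $k\bar k^\alpha/\alpha$ if $\alpha>0$. Both bounds are $\Lambda$-integrable. So $\int k^{1+\alpha}U(L_k)\,\dt\Lambda=\int k^{1+\alpha}a_k\,\dt\pi$ is well defined.

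Suppose that it is finite. Since $k^{1+\alpha}U'(L_k)=\bar k^{1+\alpha}$,
\[
k^{1+\alpha}U(L)=k^{1+\alpha}U(L_k)+\bar k^{1+\alpha}(L-L_k)-k^{1+\alpha}B(L,L_k).
\]
For each $x$, both $L$ and $L_k$ integrate to one under $\pi_\cut$. The middle term is therefore $\Lambda$-integrable with integral zero. It follows that the left side has an integrable positive part. Integrating it first over $x$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Both $w(t')/w(t)$ and its reciprocal are at most $(1+|t'-t|/K)^{d+1}$. By Minkowski's inequality and Assumption~\ref{ass:reg}(iv), $Tw\le Rw\le(1+C/K)^{d+1}w$, where $C$ does not depend on $n$ or $K$. The same holds in the Gaussian system. This proves (i).

For (ii), fix $t$ and put $S_n=\bar h_n(X)/w(t)$. By the ratio bound above and Jensen's inequality, both $S_n$ and $1/S_n$ are at most a constant multiple of $\int(1+|t'-t|)^{d+1}\pi_\cut(\dt t'\mid X)$. Hence $\E_t\exp|\log S_n|$ is bounded uniformly in $n$ and $t$. It follows that $\log S_n$ is uniformly integrable, and that
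\[
a^n_{h_n}(t)=\log\{h_n(t)/w(t)\}-\E_t\log S_n
\]
is uniformly bounded.

The $h_n$ are uniformly bounded and converge pointwise, so $\phi*h_n\to\phi*h$ uniformly on compact sets. By Assumption~\ref{ass:reg}(iii), $\bar h_n(X)-(\phi*h)(\Delta_n)\to0$ in probability. Since $\phi*h$ is continuous and positive, $\log\bar h_n(X)\Rightarrow\log(\phi*h)(t+Z)$, where $Z\sim N(0,I_d)$. Uniform integrability gives convergence of the expectations, and so $a^n_{h_n}(t)\to a_h(t)$.
\end{proof}

\end{document}
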